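# WHEN KERNEL ESTIMATES OF A LINEAR FUNCTIONAL ARE ASYMPTOTICALLY MINIMAX OVER A CONVEX CLASS OF DENSITIES

Claude

*Autonomous unpublished manuscript*

A linear functional, such as $f(0)$, is estimated with squared error from $n$ independent observations on a density $f$. The density lies in an arbitrary convex class on which the functional is bounded and not constant. Let $R(n)$ be the minimax risk. We prove that the best kernel estimate is asymptotically minimax if and only if $R(2n)/R(n)$ tends to $1$ or to $1/2$. In these two cases $R(n)$ is given asymptotically, constant included, by the Hellinger modulus of continuity. In particular, kernel estimates are never asymptotically minimax when the risk is of order $n^{-r}$, $0<r<1$. For every $n$, however, the best kernel estimate has maximum risk at most $2R(n)$, and with $3n$ observations its maximum risk is at most $R(n)$.

## 0. Introduction

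Suppose that $X_1,\dots,X_n$ are independent, with density $f$ relative to a $\sigma$-finite measure $\mu$ on an arbitrary space, and that a real number $\theta$ is to be estimated. A *model* is a set $\mathscr M$ of pairs $(f,\theta)$ on which $\theta$ is bounded and not constant. It is *convex* if it contains all convex combinations of its pairs. The leading example is $\{(f,f(0)):f\in\mathscr F\}$ for a convex class $\mathscr F$ on $R^d$. Derivatives, boundary points, monotonicity constraints and deconvolution fit the same description.

The minimax risk is

$$R(n)=\inf_\delta\sup_{\mathscr M}E_f(\delta(X_1,\dots,X_n)-\theta)^2. \tag{0.1}$$

A *kernel estimate* is an average $n^{-1}\sum\Gamma(X_i)$, where $\Gamma$ is measurable, has a finite variance under each $f$, and may depend on $n$. The minimax risk among kernel estimates is $K(n)$, where for real $x>0$

$$K(x)=\inf_\Gamma\sup_{\mathscr M}\Big\{\Big(\int\Gamma f-\theta\Big)^2+\frac1x\operatorname{Var}_f\Gamma\Big\}. \tag{0.2}$$

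Clearly $R(n)\le K(n)$. Our purpose is to decide when $R(n)\sim K(n)$.

The question comes from Sacks and Ylvisaker [14]. For densities on $R^d$ whose Taylor remainder at $0$ is bounded by $m\|x\|^k$, they found the constant in

$$K(n)\sim q^*n^{-2k/(2k+d)} \tag{0.3}$$

and kernels that attain it. They left open whether estimates of another form have a smaller constant.

Later work has gone in two directions. One bounds the possible gain. In Gaussian white noise, Ibragimov and Khas'minskii [9] showed that linear estimates are minimax up to a constant factor, and Donoho and Liu [5] and Donoho [4] obtained the factor $1.25$ for convex classes. For sampling, [5] relates the rate of $R(n)$ to the Hellinger modulus and carries the Gaussian bounds over, asymptotically, to several density problems. Juditsky and Nemirovski [10], for confidence intervals, and Polyanskiy and Wu [12], for squared error, proved that kernel estimates are within a constant factor of minimax over general convex classes.

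The other direction settles particular cases, and the answers differ. Sacks and Strawderman [13] improved on minimax linear estimates in certain problems of the above kind. Yet kernel estimates attain the exact constant for analytic densities (Golubev and Levit [8]) and in deconvolution with dominating bias (Butucea and Tsybakov [1]).

Theorem 3 gives the general answer. For every convex model,

$$K(n)\sim R(n)\quad\text{if and only if}\quad \frac{R(2n)}{R(n)}\to1\ \text{ or }\ \frac{R(2n)}{R(n)}\to\frac12. \tag{0.4}$$

Thus the decay of the risk alone decides the matter. No smoothness, symmetry, regular variation or normal approximation is assumed. The criterion can equally be applied to $K$, or to the function $\Omega$ defined by

$$\Omega(x)=\tfrac14\sup\Big\{(\theta-\theta')^2:\ (f,\theta),(f',\theta')\in\mathscr M,\ \int(\sqrt f-\sqrt{f'})^2\le\frac1x\Big\}. \tag{0.5}$$

When it holds, $R(n)\sim\Omega(n)$.

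The two halves of (0.4) rest on results that are uniform over models. Sufficiency comes from Theorem 1, which includes the inequalities

$$K(n)\le 2R(n),\qquad K(3n)\le R(n) \tag{0.6}$$

for every convex model and every $n$. The second has no factor in front of the risk, which is what allows exact constants to be drawn from it. Necessity comes from Theorem 2: for large $n$, if $K(n/2)+2K(2n)$ falls short of $3K(n)$ by a fixed fraction, then some estimate beats every kernel estimate by a fixed fraction.

Section 3 returns to the classes of [14]. It also shows that the Gaussian factor $1.25$ is false under sampling. We have not found the best constants in (0.6), but they exceed $1.5$ and $1.6$ respectively.

## 1. Bounds for every sample size

We shall often use the following immediate consequence of (0.2):

$$K(x)\ \text{is nonincreasing and}\ xK(x)\ \text{is nondecreasing}. \tag{1.1}$$

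In particular $K(x)/K(x')\to1$ when $x/x'\to1$. For a finite set $F\subset\mathscr M$, let $K_F(x)$ be (0.2) with the supremum restricted to $F$.

**LEMMA 1.** *In any model, $K(x)=\sup_FK_F(x)$, and $R(n)$ is the supremum of the Bayes risks of finitely supported priors.*

**PROOF.** The maximum over $F$ of the expression in (0.2) is a continuous, convex and coercive function of $\Gamma\in L^2(\sum_Ff\,d\mu)$. It therefore has a minimizer $\Gamma_F$. Put $\kappa=\sup_FK_F(x)$. If $(f,\theta)\in F$, then $\int\Gamma_F^2f\le x\kappa+(\sqrt\kappa+|\theta|)^2$.

Order the sets $F$ by inclusion. By Tychonoff's theorem there is a subnet along which, for every $f$, $\Gamma_F$ converges weakly in $L^2(f\,d\mu)$ to some $\Gamma_f$. By weak lower semicontinuity, the risk of $\Gamma_f$ at $(f,\theta)$ is at most $\kappa$. Integration against bounded multiples of $\min(f,f')$ shows that $\Gamma_f=\Gamma_{f'}$ a.e. on $\{ff'>0\}$. As $\mu$ is $\sigma$-finite, countably many of the sets $\{f>0\}$ cover each of the others up to a null set. Hence the $\Gamma_f$ are restrictions of one measurable kernel, and $K(x)\le\kappa$. The reverse inequality is obvious.

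For the second assertion we may confine estimates to a bounded closed interval containing all values of $\theta$. They then form a weak* compact convex subset of $L^\infty(\mu^n)$, on which each risk is convex and lower semicontinuous. The minimax theorem [6] gives the result. ∎

The next lemma extracts a difficult pair of densities from the best kernel. Duality is used for this purpose in [5], [10] and [12]. Here the pair is written down explicitly in terms of the bias.

**LEMMA 2.** *Let the model be convex and let $K_F(x)=\kappa>0$. There is a $\beta\in(0,1]$ such that, for every $c>0$, the model contains pairs $(f_\pm,\theta_\pm)$ with*

$$\frac{\theta_+-\theta_-}{2}=\frac{2c\sqrt\kappa}{c^2+\beta},\qquad \frac14\int(\sqrt{f_+}-\sqrt{f_-})^2\le\frac1{c^2+\beta}\cdot\frac{\beta(1-\beta)}{x\beta+1-\beta}. \tag{1.2}$$

**PROOF.** Rescale $\theta$ so that $\kappa=1$, and let $\Gamma=\Gamma_F$. At a minimum of the largest of finitely many smooth convex functions, some convex combination of the gradients of the active functions vanishes. Regard its coefficients as a prior on $F$. Draw $(f,\theta)$ from this prior, draw $X$ from $f$, and put

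$$b=\int\Gamma f-\theta,\qquad V=\frac1x\operatorname{Var}_f\Gamma,\qquad y=\frac1x\Big(\Gamma(X)-\int\Gamma f\Big),\qquad\beta=Eb^2.$$

The prior is carried by active points, so $b^2+V=1$. The vanishing of the gradient says that

$$E(b+y\mid X)=0. \tag{1.3}$$

Multiply (1.3) by $1$ and by $\Gamma(X)$, and take expectations. This gives $Eb=0$ and $E\{b(b+\theta)+V\}=0$. Hence $Eb\theta=-1$, and so $\beta>0$.

Let $m=E(b\mid X)$ and $J=Em^2$. Then $Emb=J$ and, by (1.3), $Emy=-J$. Also $Eby=0$ and $Ey^2=(1-\beta)/x$. If $\beta<1$, Bessel's inequality gives $J\ge J^2/\beta+J^2x/(1-\beta)$. If $\beta=1$, then $y=0$ and $J=0$. In both cases

$$J\le\frac{\beta(1-\beta)}{x\beta+1-\beta}. \tag{1.4}$$

Now define

$$(f_\pm,\theta_\pm)=\frac{E\{(c\mp b)^2(f,\theta)\}}{c^2+\beta}.$$

These are convex combinations because $Eb=0$. The first part of (1.2) follows from $Eb\theta=-1$.

For the second part, let $\bar f$ be the marginal density of $X$, and let $A_\pm\ge0$ be given by $A_\pm^2=E\{(c\mp b)^2\mid X\}$. Then $f_\pm=\bar fA_\pm^2/(c^2+\beta)$. We have $A_+^2-A_-^2=-4cm$, and $A_++A_-\ge2c$ by Minkowski's inequality. Thus $|A_+-A_-|\le2|m|$, and (1.4) completes the proof. ∎

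We now bound the risk of arbitrary estimates on the segment between two densities. The use of Bessel's inequality in part (iii) is borrowed from quantum estimation theory (Personick [11]).

**LEMMA 3.** *Let $f_s=\frac12(1+s)f_++\frac12(1-s)f_-$ and $q=\frac14\int(\sqrt{f_+}-\sqrt{f_-})^2$. Let $\varrho$ be the minimax risk for estimating $s\in[-1,1]$ from $n$ observations on $f_s$. Then*

(i) $\varrho\ge(1-2q)^{2n}$;

(ii) $\varrho\ge(2\sqrt{nq}+\pi)^{-2}$;

(iii) $\varrho\ge\frac12(1+\nu)^{-2}$, *provided that $0\le\nu\le1$ and $(1-q)^n\ge e^{-\nu}$.*

**PROOF.** If $q=0$ then $\varrho=1$, so suppose $q>0$. Put $u=\frac12(\sqrt{f_+}+\sqrt{f_-})$ and $v=\frac12(\sqrt{f_+}-\sqrt{f_-})$. Then

$$\int u^2=1-q,\qquad\int v^2=q,\qquad\int uv=0,\qquad f_s=u^2+v^2+2suv.$$

(i) Let $L_\pm$ be the joint densities for $s=\pm1$. The uniform prior on these two points has Bayes risk $\int2L_+L_-/(L_++L_-)$. By the Schwarz inequality this is at least $(\int\sqrt{L_+L_-})^2=(1-2q)^{2n}$.

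(ii) Since $f_s\ge(1-s^2)u^2$, the Fisher information $I(s)=\int4u^2v^2/f_s$ is at most $4q/(1-s^2)$. For a smooth prior density that vanishes at the ends of its support and has Fisher information $I_0$, the van Trees inequality [7] bounds the Bayes risk below by $1/(nEI(s)+I_0)$. The cosine-squared density on $[-a,a]$, $0<a<1$, has $I_0=\pi^2/a^2$. Hence

$$1/\varrho\le 4nq/(1-a^2)+\pi^2/a^2,$$

and (ii) follows on minimizing over $a$.

(iii) Let $s=\cos\varphi$ with $\varphi$ uniform on $[0,2\pi]$. Then $f_s=|u+e^{i\varphi}v|^2$. Expand

$$\prod_{l=1}^n\big(u(x_l)+e^{i\varphi}v(x_l)\big)=\sum_{j=0}^ne^{ij\varphi}w_j(x_1,\dots,x_n).$$

The $w_j$ are real and orthogonal, and $\int w_j^2=p_j=\binom njq^j(1-q)^{n-j}$. The average risk of a bounded estimate $\delta$ is

$$\frac12-2\sum_j\int\delta w_jw_{j+1}+\sum_j\int\delta^2w_j^2.$$

Write $\int\delta w_jw_{j+1}=a_j\sqrt{p_jp_{j+1}}$ for $0\le j<n$, and put $a_{-1}=a_n=0$. Bessel's inequality for the function $\delta w_j$ gives $\int\delta^2w_j^2\ge p_j(a_{j-1}^2+a_j^2)$. Minimizing over each $a_j$, we find

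$$\varrho\ge\frac12-S,\qquad S=\sum_{j=0}^{n-1}\frac{p_jp_{j+1}}{p_j+p_{j+1}}. \tag{1.5}$$

For every real $t$ we have $pp'/(p+p')\le t^2p+(1-t)^2p'$, with equality at $t=p'/(p+p')$. Use $t_j=\nu/(\nu+j+1)$ in the $j$th term, and note that $t_{-1}=1$. Then

$$S\le\sum_jp_jg(j),\qquad g(j)=t_j^2+(1-t_{j-1})^2.$$

The function $g$ is nondecreasing. Indeed $g(1)\ge g(0)$ because $t_0\le\frac12$. For $j\ge1$,

$$g(j+1)-g(j)=(t_{j-1}-t_j)(2-t_{j-1}-t_j)-(t_j-t_{j+1})(t_j+t_{j+1})\ge0,$$

because $t_0,t_1,\dots$ is a convex decreasing sequence bounded by $\frac12$.

Since $1-q\ge e^{-\nu/n}$, the binomial law $(p_j)$ is stochastically smaller than the Poisson law $(p_j^*)$ with mean $\nu$. For the Poisson law, $t_j$ is the value that gives equality above. Therefore

$$S\le\sum_jp_j^*g(j)=\sum_jp_j^*t_j=\nu\int_0^1z^\nu e^{\nu(z-1)}\,dz.$$

Finally let $h(z)=z/(1+\nu)-\nu z^2/\{2(1+\nu)^2\}$. Differentiation gives

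$$\frac d{dz}\big\{h(z)z^\nu e^{\nu(z-1)}\big\}=\Big\{1+\frac{\nu^2z(1-z)}{2(1+\nu)^2}\Big\}z^\nu e^{\nu(z-1)}.$$

Hence $S\le\nu h(1)=\frac12-\frac12(1+\nu)^{-2}$, and (iii) follows from (1.5). ∎

**THEOREM 1.** *In every convex model and for every $n\ge1$,*

$$K(n)\le2R(n)\qquad\text{and}\qquad K(3n)\le R(n). \tag{1.6}$$

*Moreover, for all $x>0$ and $t\ge\frac12$,*

$$K(x)\le\frac{4t^2}{4t-1}\,\Omega(tx), \tag{1.7}$$

$$R(n)\ge\Omega(x)\max\Big\{1-\frac nx,\ \big(\sqrt{n/x}+\pi\big)^{-2}\Big\}. \tag{1.8}$$

**PROOF.** The segment joining two pairs of the model lies in the model. So, with $\varrho$ as in Lemma 3,

$$R(n)\ge\tfrac14(\theta_+-\theta_-)^2\varrho. \tag{1.9}$$

The pairs in (0.5) have $q\le1/(4x)$. Parts (i) and (ii) of Lemma 3, with $(1-2q)^{2n}\ge1-4nq$, give (1.8).

By Lemma 1 it suffices to prove the other inequalities with $K(x)$ replaced by $\kappa=K_F(x)>0$. In Lemma 2 first choose $c$ so that $c^2+\beta=4t$. Then $4q\le1/(tx)$ and $\frac14(\theta_+-\theta_-)^2\ge\kappa(4t-1)/(4t^2)$. This gives (1.7).

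Next choose $c=1$ and put $\nu=(1-\beta)/(1+\beta)\in[0,1)$. Since $(1+\beta)/\beta\ge2$, (1.2) yields

$$\tfrac14(\theta_+-\theta_-)^2=\kappa(1+\nu)^2,\qquad q\le\frac{\nu}{x+2\nu}.$$

When $x=n$, we have $-n\log(1-q)\le nq/(1-q)\le\nu$. Then (1.9) and Lemma 3(iii) give $R(n)\ge\kappa/2$.

When $x=3n$, we have $-2n\log(1-2q)\le4nq/(1-2q)\le4\nu/3$. Then Lemma 3(i) gives $R(n)\ge\kappa(1+\nu)^2e^{-4\nu/3}$. This is at least $\kappa$, because $\log(1+\nu)\ge\nu\log2\ge2\nu/3$ on $[0,1]$. ∎

In a convex model $\Omega(x)>0$, as one sees by taking a short piece of a segment on which $\theta$ varies. By (1.8), $R$ and $K$ are then positive too.

## 2. Asymptotically minimax kernels

The risk of a fixed kernel at a fixed density has the form $A+B/x$. Any function $Q$ of this form satisfies $Q(x/2)+2Q(2x)=3Q(x)$. We show that kernel estimates can be improved whenever $K$ falls short of this relation. Convexity of the model is not needed for this step.

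**THEOREM 2.** *For every $\epsilon>0$ there are $\eta>0$ and $n_0$, depending only on $\epsilon$, with the following property. In any model, if $n\ge n_0$ and*

$$K(n/2)+2K(2n)\le(3-\epsilon)K(n), \tag{2.1}$$

*then $R(n)\le(1-\eta)K(n)$.*

A kernel estimate that is nearly minimax is nearly a posterior mean. Linearity of a posterior mean is very restrictive, as Diaconis and Ylvisaker [3] showed for exponential families. The proof uses this first to exclude large summands. It then compares the estimate with a second kernel estimate through a nonlinear function of their difference, in the spirit of [13].

**PROOF.** Suppose the assertion fails. After rescaling, there is a sequence of models and of sample sizes $n\to\infty$ for which (2.1) holds, $K(n)=1$ and $R(n)\to1$. We suppress the index of the sequence. "Bounded" will mean bounded uniformly along it and over each model.

Choose kernels $\Gamma$ whose maximum risks are at most $2$ and tend to $1$. By Lemma 1, choose finitely supported priors whose Bayes risks tend to $1$. Let $E$ refer to the joint law of $(f,\theta)$ and $\mathbf X=(X_1,\dots,X_n)$, and let $E_f$ be conditional on $(f,\theta)$. Put

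$$T=\frac1n\sum\Gamma(X_i),\qquad b=\int\Gamma f-\theta,\qquad y_i=\frac1n\Big(\Gamma(X_i)-\int\Gamma f\Big),\qquad V=nE_fy_1^2.$$

The error of $T$ is $\Delta=b+\sum y_i$, and $b^2+V\le2$. Since $E\Delta^2$ is the Bayes risk plus $E\{E(\Delta\mid\mathbf X)^2\}$,

$$E(b^2+V)\to1,\qquad E\{E(\Delta\mid\mathbf X)^2\}\to0. \tag{2.2}$$

*Step 1: an orthogonality principle.* Call a sequence of random variables $Z$ *nearly observable* if $EZ^2$ is bounded and $Z-\hat Z\to0$ in probability for some functions $\hat Z$ of $\mathbf X$ alone. We claim that

$$E\Delta Z\to0\quad\text{for every nearly observable }Z. \tag{2.3}$$

Average $\Gamma$ over each of five disjoint blocks of $\lfloor n/5\rfloor$ observations, and let $\delta_0$ be the median of the five averages. Each average has mean square error at most $20$. Hence $P_f(|\delta_0-\theta|>t)\le10(20/t^2)^3$, and $E(\delta_0-\theta)^4$ is bounded. Now

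$$\Delta-E(\Delta\mid\mathbf X)=(\delta_0-\theta)-E(\delta_0-\theta\mid\mathbf X),$$

so the left side has a bounded fourth moment. With (2.2) this gives, for a constant $B$ and uniformly over events $A$,

$$(E\Delta^21_A)^{1/2}\le BP(A)^{1/4}+o(1). \tag{2.4}$$

Let $Z_L$ and $\hat Z_L$ be the nearest points of $[-L,L]$ to $Z$ and $\hat Z$. By (2.2), $E\Delta\hat Z_L\to0$. Since $Z_L-\hat Z_L\to0$ in mean square, $E\Delta Z_L\to0$ as well. Finally,

$$|E\Delta(Z-Z_L)|\le(E\Delta^21_{\{|Z|>L\}})^{1/2}(EZ^2)^{1/2}.$$

By (2.4), the upper limit of the right side tends to $0$ as $L\to\infty$. This proves (2.3).

We shall apply (2.3) to products. Let $h_i=h(X_i)$, where $h$ may depend on $(f,\theta)$, and suppose that $M=nE_fh_1$ and $nE_fh_1^2$ are bounded. Put $G=nE_fy_1h_1$, which is then bounded, and let $Z=\prod(1+\lambda h_i)$ for a fixed real $\lambda$. By independence, $E_fZ^2$ is bounded and

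$$E_f\Delta Z=b\Big(1+\frac{\lambda M}n\Big)^n+\lambda G\Big(1+\frac{\lambda M}n\Big)^{n-1}=(b+\lambda G)e^{\lambda M}+o(1), \tag{2.5}$$

uniformly in $(f,\theta)$.

*Step 2: the Lindeberg condition.* Fix $a>0$. Let $\chi$ be $0$ on $(-\infty,a]$, $1$ on $[2a,\infty)$, and linear in between. Take $h_i=\chi(y_i)$ and $\lambda>0$. Then $0\le M\le2/a^2$ and $G\ge aM$.

The product $Z$ is nearly observable. To see this, let $\bar y=n^{-1}\sum y_i$. The differences $y_i-\bar y=(\Gamma(X_i)-T)/n$ are functions of $\mathbf X$; form $\hat Z$ by using them in place of the $y_i$. When $|\bar y|\le a/2$,

$$|\log\hat Z-\log Z|\le(\lambda/a)\,|\bar y|\cdot\#\{i:y_i>a/2\}.$$

The count has bounded mean and $\bar y\to0$ in probability. Since $Z$ is bounded in probability, $\hat Z-Z\to0$ in probability.

By (2.3) and (2.5), any limit law of the bounded vectors $(b,M,G)$ satisfies $E(b+\lambda G)e^{\lambda M}=0$ for all $\lambda>0$. The coefficients of the power series in $\lambda$ must vanish. So, under the limit law and for $j\ge1$,

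$$0=E(bM^j+jGM^{j-1})\ge(ja-\sqrt2)EM^j.$$

A large $j$ shows that $M=0$ under the limit law. The same argument applies with the signs of $\Gamma$ and $\theta$ reversed. As $a$ is arbitrary,

$$E\{nP_f(|y_1|>a)\}\to0\quad\text{for every }a>0. \tag{2.6}$$

Now take $Z=\sum y_i1_{\{|y_i|>a\}}$. Its conditional variance is at most $2$, and $(E_fZ)^2\le2nP_f(|y_1|>a)$. By (2.6), $P(Z\ne0)\to0$, so $Z$ is nearly observable with $\hat Z=0$. Also

$$E_f\Delta Z=bE_fZ+\Lambda_a,\qquad\text{where }\Lambda_a=nE_fy_1^21_{\{|y_1|>a\}}.$$

It follows from (2.3) and (2.6) that

$$E\Lambda_a\to0\quad\text{for every }a>0. \tag{2.7}$$

*Step 3: comparison with a second kernel.* Let $\Gamma'$ be any sequence of kernels for which the corresponding $b'$ and $V'$ are bounded, and put $z_i=y_i-y_i'$. Take $h_i=(\Gamma(X_i)-\Gamma'(X_i))/n$. Then $M=b-b'$, $G=nE_fy_1z_1$, and $nE_fz_1^2$ and $nE_fh_1^2$ are bounded. This time the product $Z$ is itself a function of $\mathbf X$.

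The quantity $G$ can be estimated. Put

$$\hat G=\sum(y_i-\bar y)(z_i-\bar z)=\sum y_iz_i-\frac1n\sum y_i\sum z_i.$$

This is a function of $\mathbf X$, and the last term tends to $0$ in probability. Separating the summands with $|y_i|\le a$ from the others, we get

$$E_f\Big|\sum y_iz_i-G\Big|\le(a+2\Lambda_a^{1/2})(nE_fz_1^2)^{1/2}.$$

By (2.7), $\hat G-G\to0$ in probability. Hence $\chi(G)Z$ is nearly observable, and (2.3) and (2.5) give

$$E\{\chi(G)(b+\lambda G)e^{\lambda M}\}\to0.$$

Choose $\lambda=3/a$. Then $b+\lambda G>1$ wherever $\chi(G)>0$, and $e^{\lambda M}$ is bounded away from zero. Therefore $P(G\ge2a)\to0$. Using $\chi(-G)$ and $\lambda=-3/a$ instead, we find $P(G\le-2a)\to0$. Since $G$ is bounded, $EG\to0$.

Finally, (2.3) applied to $\sum h_i$ gives $E(bM+G)\to0$. We conclude that

$$E\,b(b-b')\to0,\qquad E\,ny_1(y_1-y_1')\to0. \tag{2.8}$$

*Step 4: the contradiction.* Let $c=2$ or $c=\frac12$. Choose $\Gamma'$ so that $b'^2+cV'\le K(n/c)+o(1)$ throughout the model. By (1.1), $K(n/c)\le2$, so Step 3 applies. Use $b'^2\ge b^2-2b(b-b')$, the same inequality for $y_1'$, and (2.8). The result is

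$$K(n/c)\ge Eb^2+cEV-o(1).$$

Hence $K(n/2)+2K(2n)\ge3E(b^2+V)-o(1)$. By (2.2) the right side tends to $3$, which contradicts (2.1). ∎

We can now prove the main result.

**THEOREM 3.** *In a convex model the following statements are equivalent.*

(a) $K(n)/R(n)\to1$.

(b) $R(2n)/R(n)$ *converges to $1$ or to $\frac12$.*

(c) $K(2n)/K(n)$ *converges to $1$ or to $\frac12$.*

(d) $\Omega(2x)/\Omega(x)$ *converges to $1$ or to $\frac12$ as $x\to\infty$.*

*When they hold, the three limits in* (b)–(d) *agree, and $R(n)\sim K(n)\sim\Omega(n)$.*

**PROOF.** We first show that (b) implies (c), that (c) implies (d), and that (d) implies $R\sim K\sim\Omega$, the limit being preserved at each step. The last relation, with (d), gives (a) and (b). By (1.1), a limit in (c) also holds along real arguments. Below, $t$ is a power of $2$ that tends to infinity after $n$ or $x$.

*The limit $1$.* For large $n$, (1.6) gives

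$$R(4\lfloor n/3\rfloor)\le R(n)\le K(n)\le R(\lfloor n/3\rfloor).$$

So (b) implies $K\sim R$, and hence (c). Next, (1.7) with the value $\frac12$ and (1.8) give, for large $x$,

$$K(2x)\le\Omega(x)\le\frac{R(\lceil x/t\rceil)}{1-1/t-1/x}\le\frac{K(x/t)}{1-1/t-1/x}.$$

So (c) implies $\Omega\sim K$, and hence (d). Lastly,

$$(1-1/t)\,\Omega(tn)\le R(n)\le K(n)\le\Omega(n/2),$$

so (d) implies $R\sim K\sim\Omega$.

*The limit $\frac12$.* By (1.7) and (1.8) there are numbers $C_t$ with $C_t/t\to1$ such that, for $x\ge1$,

$$K(x)\le C_t\Omega(tx),\qquad\Omega(x)\le C_tR(\lceil tx\rceil). \tag{2.9}$$

The three implications now follow, in the same way, from

$$R(n)\le K(n)\le C_t^2R(t^2n),$$

$$C_t^{-1}K(x/t)\le\Omega(x)\le C_tK(tx),$$

$$C_t^{-1}\Omega(n/t)\le R(n)\le K(n)\le C_t\Omega(tn).$$

*Statement* (a) *implies* (c). Put $\sigma(x)=K(x)/K(2x)$, which lies in $[1,2]$ by (1.1). Under (a), Theorem 2 shows that for each $\epsilon$ the inequality (2.1) fails for all large $n$. Passing to real arguments by (1.1), we obtain

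$$\sigma(x/2)\ge3-\frac2{\sigma(x)}-o(1),\qquad x\to\infty. \tag{2.10}$$

The function $3-2/\sigma$ is increasing, and it exceeds $\sigma$ by $(\sigma-1)(2-\sigma)/\sigma$.

Suppose that $\sigma(x)$ does not tend to $1$. For any small $\gamma>0$ there are then arbitrarily large $x$ with $\sigma(x)\ge1+\gamma$. By (2.10) there is an $x_0$ such that

$$\sigma(x/2)\ge\min\{\sigma(x),2-\gamma\}+\gamma^2/4\qquad\text{whenever }x\ge x_0\text{ and }\sigma(x)\ge1+\gamma.$$

Start from such an $x$ and halve it repeatedly. After at most $\lceil4/\gamma^2\rceil$ steps, $\sigma$ is at least $2-\gamma$. It remains so as long as the argument is at least $x_0$.

The starting point can be arbitrarily large. Hence every $x'\ge2x_0$ lies in an interval $[z,2z]$ for which $\sigma(z)$ and $\sigma(2z)$ are both at least $2-\gamma$. Since $xK(x)$ is nondecreasing,

$$\sigma(x')\ge\frac{K(z)}{2K(4z)}=\frac{\sigma(z)\sigma(2z)}2\ge\frac{(2-\gamma)^2}2.$$

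As $\gamma$ is arbitrary, $\sigma(x)\to2$. This proves (c). ∎

Often only the exponent of the risk is known. Much of the conclusion remains.

**COROLLARY.** *Let the model be convex and let $R(n)=n^{-r+o(1)}$.*

(i) *If $0<r<1$, then $\liminf R(n)/K(n)<1$. If in addition $K(2n)/K(n)\to2^{-r}$, then $\limsup R(n)/K(n)\le1-\eta_r$, where $\eta_r>0$ depends only on $r$.*

(ii) *If $r=0$ or $r=1$, then $\sum_{n\le N}n^{-1}\log\{K(n)/R(n)\}=o(\log N)$.*

(iii) *If $R(n)=O(1/n)$, then $K(n)\sim R(n)$.*

**PROOF.** Statement (b), applied along the powers of $2$, forces $r=0$ or $r=1$. This gives the first part of (i). The second part follows from Theorem 2, since $2^r+2^{1-r}<3$ for $0<r<1$.

In (ii), $K(x)=x^{-r+o(1)}$ by (1.6). If $r=0$, use

$$\log\{K(n)/R(n)\}\le\log K(n)-\log K(3n).$$

By (1.1), the weighted sum of the right side is

$$\int_1^N\{\log K(x)-\log K(3x)\}\frac{dx}x+O(1)=-\int_N^{3N}\log K(x)\frac{dx}x+O(1)=o(\log N).$$

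If $r=1$, put $L(x)=xK(x)=x^{o(1)}$. By (2.9), for $n\ge t^2$,

$$\log\{K(n)/R(n)\}\le2\log(C_t/t)+\log L(n)-\log L(n/t^2).$$

Sum in the same way, and then let $t\to\infty$.

In (iii), $nK(n)$ is positive, nondecreasing and bounded. It therefore converges, and (c) holds. ∎

## 3. Remarks and examples

**A. Density estimation at a point.** The Taylor classes of [14], with $f(0)$ confined to a bounded interval, are convex models. Under Assumption A of that paper, its corollary gives (0.3). With $r=2k/(2k+d)$, Theorem 1 and our corollary yield

$$\max\{\tfrac12,3^{-r}\}\le\liminf\frac{R(n)}{q^*n^{-r}}\le\limsup\frac{R(n)}{q^*n^{-r}}\le1-\eta_r.$$

Thus the constant $q^*$ can be improved for every $k$ and $d$, and the possible improvement vanishes as $d/k\to\infty$. Young [15] has recently obtained the exact risk as $d\to\infty$ in Hölder regression of smoothness at most $2$. Where the Gaussian approximation of [5] applies, it gives a better lower bound than $\frac12$.

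The first assertion of the corollary does not require the optimal kernel or its constant. It applies to derivatives, to boundary points of supports of any shape, to monotone densities and to indirect observations, provided the model is convex and the exponent of the risk lies strictly between $0$ and $1$.

**B. The two efficient cases.** The limit $1$ in Theorem 3 covers risks asymptotic to $C(\log n)^{-a}$, as in severely ill-posed problems. The limit $\frac12$ covers risks asymptotic to $Cn^{-1}(\log n)^a$, as for analytic densities. In either case, once the best kernel risk is known to have such a form, no separate lower bound for nonlinear estimates is needed.

**C. The factor 1.25 fails under sampling.** For $n>4$ and $\theta\in[-1,1]$, let $X$ take the values $-1,0,1$ with probabilities

$$2(1-\theta)/n,\qquad1-4/n,\qquad2(1+\theta)/n.$$

If the three atoms are spread over disjoint unit intervals, the last centered at $0$, this becomes a problem of estimating $f(0)$.

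By symmetry and convexity of the risk, it suffices to consider odd kernels, $\Gamma(X)=anX/4$. At $\theta=1$ and $x=tn$, the expression in (0.2) equals $(1-a)^2+a^2(1-4/n)/(4t)$. Hence

$$K(tn)\ge\frac1{1+4t}-o(1).$$

Now let $N$ be the number of nonzero observations, and use the estimate $\sum X_i/(N+\frac32)$. Its risk is

$$(1-\theta^2)\,E\frac N{(N+3/2)^2}+\theta^2\,E\frac{9/4}{(N+3/2)^2}.$$

As $n\to\infty$, $N$ becomes Poisson with mean $4$, and the two expectations tend to $0.130\ldots$ and $0.123\ldots$. Thus $R(n)<0.131$ for large $n$, and so $K(n)>1.52\,R(n)$ and $K(1.6n)>R(n)$. The constants $2$ and $3$ in (1.6) therefore cannot be replaced by $1.52$ and $1.6$.

**D. Limitations.** Convexity enters through Lemma 2 and (1.9). Without it, linear estimates can be far from minimax even in Gaussian noise (Cai and Low [2]). All the results concern squared error. The proof of Theorem 2 is by contradiction, so it gives neither a numerical value for $\eta$ nor a formula for the better estimate.
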